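\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\Id}{\mathrm{Id}}
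\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf A Short Convergence Proof for Distributionally Robust Optimization in Continuous Probability Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the algorithms of Zhu, Zhu and Xie for distributionally robust optimization, which combine subgradient steps on a decision variable with inexact Jordan--Kinderlehrer--Otto (JKO) steps on a distribution. Their main complexity theorem gives an $\varepsilon$-stationary point after $\cO(\varepsilon^{-4})$ subgradient calls and $\cO(\varepsilon^{-4}\log(1/\varepsilon))$ JKO steps. We give a simpler proof under the same hypotheses. The square root of the inner objective gap lies between the distance to the maximizer and the norm of any subgradient, so the triangle inequality alone shows that a JKO step contracts it. The argument lowers the required JKO step size by a factor of $18$ and, with warm starts, removes the logarithm. Their two theorems for smooth losses then follow from one descent estimate, with no compactness assumption.
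\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) selects a decision that performs well against an adversary who may alter the data distribution. In the penalized model, the adversary pays for moving away from a reference distribution $\bP$ on $\R^d$:
\begin{equation}\label{P}\tag{P}
\min_{\phi\in\Phi}\max_{\Q\in\cP_2}\ \cH(\phi,\Q):=\E_{\xi\sim\Q}[\ell(f_\phi,\xi)]-\lambda\,\cD(\Q,\bP).
\end{equation}
Here $f_\phi$ is a decision function with parameter $\phi\in\Phi\subseteq\R^m$, $\ell$ is a loss, and $\cD$ is a discrepancy such as $\frac12\cW_2^2$. An inner maximizer is called a least favorable distribution (LFD).

Zhu, Zhu and Xie \cite{ZZX} solve \eqref{P} by projected subgradient steps in $\phi$, and compute the LFD by inexact steps of the JKO scheme \cite{JKO}. Their main result has two parts: a convergence bound for the outer iteration \cite[Theorem 2.5]{ZZX}, and the resulting count of subgradient calls and JKO steps \cite[Theorem 3.12]{ZZX}. Two further theorems treat smooth losses \cite[Theorems 4.4 and 4.5]{ZZX}.

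The difficulty lies in the inner loop. The function $\cH(\phi,\cdot)$ is $\mu$-strongly concave only along generalized geodesics with one fixed base $\nu$, whereas a JKO step involves the optimal map between consecutive iterates. The analyses in \cite{SKL,CLTX} let the base move with the iterates, so they do not apply. The recent contraction theorem for exact JKO steps \cite{Cherf} also needs convexity with the inputs as bases. The proof in \cite{ZZX} therefore expands a squared distance in $L^2(\nu)$, estimates the defect caused by composing two optimal maps, and absorbs this defect into a perturbed evolution variational inequality. A second use of that inequality converts distances into objective gaps. The JKO step size is required to satisfy $\gamma>36/\mu$.

In this paper, we avoid all of these steps by following the single quantity
\[
\cR(\Q):=\sqrt{\tfrac{2}{\mu}\big(\cH(\phi,\Q^*)-\cH(\phi,\Q)\big)},
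\]
where $\Q^*$ is the LFD. Strong concavity gives $\cW_2(\Q,\Q^*)\le\cR(\Q)\le\|g\|_{\Q}/\mu$ for every subgradient $g$ of $-\cH(\phi,\cdot)$ at $\Q$. The base $\nu$ does not appear in these inequalities, and it is never needed again. For a JKO step from $\Q$ to $\Q^+$ with residual at most $\epsilon'$, we get
\[
\mu\,\cR(\Q^+)\ \le\ \epsilon'+\frac{\cW_2(\Q,\Q^+)}{\gamma}\ \le\ \epsilon'+\frac{\cR(\Q)+\cR(\Q^+)}{\gamma}.
\]
This is a contraction once $\gamma>2/\mu$, and it controls the objective gap, which is what the outer iteration needs. We recover all four theorems of \cite{ZZX} and obtain a single-loop guarantee for nonsmooth losses as well. In the smooth case, one descent estimate replaces the two separate analyses of \cite{ZZX}, and neither compactness in Wasserstein space nor an abstract Danskin theorem is used. Beyond elementary facts, we cite only Brenier's theorem and the formula for the gradient of a Moreau envelope.

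The ingredients have precedents. The outer estimate is the argument of Davis and Drusvyatskiy \cite{DD}, in the max-oracle form of Jin, Netrapalli and Jordan \cite{JNJ}. It is also the argument in \cite{ZZX}, and we only condense it. The two bounds on $\cR$ are the classical quadratic growth and Polyak--\L ojasiewicz (PL) inequalities \cite[Section 2.4]{AGS}; we prove the second with an inverse Brenier map, as in \cite[Lemma 4.1]{CLTX}. Linear convergence of proximal steps under an error bound goes back to Rockafellar \cite{Roc}. The closest precedent for our contraction is the work of Arag\'on Artacho, Dontchev and Geoffroy \cite{ADG} on nonmonotone inclusions in Banach spaces, where an error bound and the triangle inequality lead to the same factor $2$. In Wasserstein space, proximal steps under a PL inequality are studied in \cite{ZC}, and other models of inexactness in \cite{DNV}. Tracking a slowly moving inner maximizer is the principle of two-timescale descent ascent \cite{LJJ}, applied to transport maps in \cite{CXZZ}. Our contribution is to observe that the error-bound argument needs only a metric, so that it removes the difficulty of the fixed base.

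\subsection{Organization}
Section \ref{sec:alg} recalls the outer iteration and its convergence bound. Section \ref{sec:jko} contains the JKO contraction and the main complexity theorem. Section \ref{sec:smooth} treats smooth losses, and Section \ref{sec:conc} concludes. Definitions and complete proofs are in the appendices. The main theorem uses only Appendices \ref{app:def}--\ref{app:jko}.

\subsection{Notation}
We write $\cP_2$ for the probability measures on $\R^d$ with finite second moment, and $\cP_2^r$ for those with a density. The norm and inner product of vector fields in $L^2(\Q)$ are $\|\cdot\|_\Q$ and $\langle\cdot,\cdot\rangle_\Q$. The pushforward of $\nu$ by $T$ is $T_\#\nu$, and $T_\nu^\Q$ is the optimal transport map from $\nu\in\cP_2^r$ to $\Q\in\cP_2$. The normal cone of $\Phi$ is $\partial\iota_\Phi$. Statement numbers in \cite{ZZX} refer to the version of July 2026.

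\section{Minimax Framework}\label{sec:alg}

We use two functions derived from $\cH$:
\begin{itemize}
\item {\bf Value function:} $\cV(\phi):=\max_{\Q\in\cP_2}\cH(\phi,\Q)$;
\item {\bf Inner gap:} $\cG_\phi(\Q):=\cV(\phi)-\cH(\phi,\Q)\in[0,\infty]$.
\end{itemize}
We keep the standing conventions of \cite{ZZX}: the set $\Phi$ is closed and convex, the inner maximum is finite and attained, and $\cV$ is bounded below on $\Phi$. The outer iteration is Algorithm \ref{alg}.

\begin{algorithm}[H]
\caption{Outer Iteration of \cite{ZZX}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\phi_0\in\Phi$ and step sizes $\eta_k>0$
\FOR{$k=0$ {\bfseries to} $K-1$}
\STATE compute an approximate maximizer $\Q_k$ of $\cH(\phi_k,\cdot)$
\STATE $\phi_{k+1}:=\proj_\Phi(\phi_k-\eta_k\zeta_k)$, where $\zeta_k\in\partial_\phi\cH(\phi_k,\Q_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Guarantees}

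\begin{assumption}\label{A:outer}
There are $\rho,L>0$ such that, for each $\xi\in\R^d$, the map $\phi\mapsto\ell(f_\phi,\xi)$ is $\rho$-weakly convex and $L$-Lipschitz on $\Phi$.
\end{assumption}

As in \cite{ZZX}, the Lipschitz condition is understood to give $\|\zeta_k\|\le L$ at boundary points of $\Phi$ too. Stationarity is measured by the gradient of the Moreau envelope
\[
\cV_{1/2\rho}(\phi):=\min_{\psi\in\Phi}\big\{\cV(\psi)+\rho\|\psi-\phi\|^2\big\}.
\]
Put $\Delta:=\cV_{1/2\rho}(\phi_0)-\inf_\Phi\cV$. The following is \cite[Theorem 2.5]{ZZX}, with the same constants.

\begin{theorem}[Outer convergence]\label{thm:outer}
Let Assumption \ref{A:outer} hold, and suppose that $\cG_{\phi_k}(\Q_k)\le\epsilon$ for all $k<K$. Then
\[
\min_{0\le k<K}\|\nabla\cV_{1/2\rho}(\phi_k)\|^2\le\frac{2\Delta+2\rho L^2\sum_{k<K}\eta_k^2}{\sum_{k<K}\eta_k}+4\rho\epsilon .
\]
In particular, $\eta_k=1/\sqrt K$ gives $\min_{k<K}\|\nabla\cV_{1/2\rho}(\phi_k)\|\le\cO(K^{-1/4})+\cO(\sqrt\epsilon)$.
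\end{theorem}

\section{JKO Contraction for the Least Favorable Distribution}\label{sec:jko}

It remains to count the JKO steps that make the inner gap small. An exact step from $\Q$ maximizes $\cH(\phi,\cdot)-\frac1{2\gamma}\cW_2^2(\cdot,\Q)$. An inexact step satisfies the corresponding first-order condition approximately.

\begin{definition}[Inexact JKO step]\label{def:step}
Let $\gamma>0$ and $\epsilon'\ge0$. We call $\Q^+\in\cP_2^r$ an inexact JKO step from $\Q\in\cP_2$ at $\phi$ if some strong subgradient $g$ of $-\cH(\phi,\cdot)$ at $\Q^+$ satisfies
\begin{equation}\label{eq:step}
\Big\|g+\frac1\gamma\big(\Id-T_{\Q^+}^{\Q}\big)\Big\|_{\Q^+}\le\epsilon'.
\end{equation}
\end{definition}

\begin{remark}
This is \cite[Assumption 3.9]{ZZX}. There the vector field in \eqref{eq:step} is composed with $T_\nu^{\Q^+}$ and measured in $L^2(\nu)$, which gives the same number. The density of $\Q^+$ is implicit in that assumption, because it uses $T_{\Q^+}^\Q$ and \cite{ZZX} defines optimal maps only from measures in $\cP_2^r$. Some such restriction is necessary. If $\ell=0$, $\cD=\frac12\cW_2^2$ and $\bP$ is the standard Gaussian, then $0$ is a strong subgradient at the point mass $\delta_0$. The constant sequence $\delta_0$ would thus have zero residual, although the LFD is $\bP$.
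\end{remark}

\subsection{Two Bounds on the Inner Gap}

The next assumption is the part of \cite[Assumption 3.7]{ZZX} that we need.

\begin{assumption}\label{A:inner}
For each $\phi\in\Phi$, the function $\ell(f_\phi,\cdot)$ is $\rho$-weakly concave. The functional $\cD(\cdot,\bP)$ is $1$-strongly convex along generalized geodesics centered at some $\nu\in\cP_2^r$, and $\mu:=\lambda-\rho>0$.
\end{assumption}

Let $\Q^*(\phi)$ be a maximizer of $\cH(\phi,\cdot)$, and define
\[
\cR_\phi(\Q):=\sqrt{2\,\cG_\phi(\Q)/\mu}.
\]

\begin{lemma}[Distance, gap and subgradient]\label{lem:gap}
Let Assumption \ref{A:inner} hold, and let $\phi\in\Phi$.
\begin{itemize}
\item[{\rm(i)}] Every $\Q\in\cP_2$ satisfies $\cW_2(\Q,\Q^*(\phi))\le\cW_\nu(\Q,\Q^*(\phi))\le\cR_\phi(\Q)$. In particular, the maximizer is unique.
\item[{\rm(ii)}] If $g$ is a strong subgradient of $-\cH(\phi,\cdot)$ at $\Q\in\cP_2^r$, then $\mu\,\cR_\phi(\Q)\le\|g\|_\Q$.
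\end{itemize}
\end{lemma}

The proof reads one convexity inequality at the two ends of a generalized geodesic. No other proof in this paper involves generalized geodesics.

\subsection{Oracle Complexity}

For $\gamma\mu>2$, set
\[
q:=\frac1{\gamma\mu-1}\in(0,1),\qquad b:=\frac{\epsilon'}{\mu-2/\gamma}.
\]

\begin{prop}[Contraction of inexact JKO steps]\label{prop:jko}
Let Assumption \ref{A:inner} hold and let $\gamma\mu>2$. If $\Q^1,\Q^2,\ldots$ are successive inexact JKO steps at $\phi$, starting from $\Q^0\in\cP_2$, then
\[
\cR_\phi(\Q^i)\le q^i\,\cW_2(\Q^0,\Q^*(\phi))+(1-q^i)\,b\qquad\text{for all }i\ge1.
\]
\end{prop}

\begin{remark}
This contains \cite[Proposition 3.10]{ZZX}, which assumes $a:=\gamma\mu>36$ and has the rate $\tau=(a+36)/(a^2/2+a-36)$. In that range $q\le\tau$ and $b^2\le2\epsilon'^2/\mu^2$, so convexity of the square gives
\[
\cW_\nu^2(\Q^i,\Q^*(\phi))\le\frac2\mu\,\cG_\phi(\Q^i)\le\tau^i\,\cW_\nu^2(\Q^0,\Q^*(\phi))+\frac{2\epsilon'^2}{\mu^2}\qquad(i\ge1).
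\]
Both the distance bound and the gap bound stated there follow.
\end{remark}

We now let $\Q_k$ in Algorithm \ref{alg} be the result of $I$ inexact JKO steps at $\phi_k$. The first inner loop starts at a given $\bar\Q\in\cP_2$, for instance $\bP$. Each later loop starts either at $\bar\Q$ again (a \emph{cold start}) or at $\Q_{k-1}$ (a \emph{warm start}). Put $D:=\cW_2(\bar\Q,\Q^*(\phi_0))$.

\begin{theorem}[Oracle complexity]\label{thm:main}
Let Assumptions \ref{A:outer} and \ref{A:inner} hold and let $\gamma\mu>2$. Given $\varepsilon>0$, put $\sigma:=\varepsilon/(2\sqrt{\rho\mu})$, and choose a constant step size $\eta>0$, an accuracy $\epsilon'$, and positive integers $K,I$ with
\[
\eta\le\frac{\varepsilon^2}{8\rho L^2},\qquad
\epsilon'\le\Big(\mu-\frac2\gamma\Big)\frac\sigma2,\qquad
K\ge\frac{8\Delta}{\eta\varepsilon^2},\qquad
I\ge\frac{\log\big(2D/\sigma+2\sqrt{2K}\big)}{\log(\gamma\mu-1)}.
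\]
Then $\|\nabla\cV_{1/2\rho}(\phi_k)\|\le\varepsilon$ for some $k<K$. Thus, with $\eta$ of order $\varepsilon^2$ and $\epsilon'$ of order $\varepsilon$, it suffices to make $\cO(\varepsilon^{-4})$ subgradient calls and $\cO(\varepsilon^{-4}\log(1/\varepsilon))$ inexact JKO steps.

If $\gamma\mu\ge5$ and warm starts are used, the conclusion holds with one JKO step in each iteration $k\ge1$, hence with $\cO(\varepsilon^{-4})$ JKO steps in total.
\end{theorem}

The first assertion is \cite[Theorem 3.12]{ZZX}, with $\gamma\mu>36$ relaxed to $\gamma\mu>2$. The second is not in \cite{ZZX}, whose single-loop result needs a smooth loss. For nonsmooth Euclidean problems, a single-loop rate of the same order is known for a different algorithm \cite{HQLY}.

\section{Smooth Losses and the Alternating Scheme}\label{sec:smooth}

For smooth losses the step size $\eta$ need not shrink with $\varepsilon$. We replace Assumption \ref{A:outer} by the following one, which is \cite[Assumption 4.1]{ZZX} without its compact support and continuity conditions.

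\begin{assumption}\label{A:smooth}
The map $(\phi,\xi)\mapsto\ell(f_\phi,\xi)$ has an $L$-Lipschitz gradient on $\Phi\times\R^d$, and $\lambda>L>0$.
\end{assumption}

Such a loss is $L$-weakly concave in $\xi$. In this section we may therefore replace $\rho$ by $\min\{\rho,L\}$, which can only increase $\mu$ and ensures $\mu\ge\lambda-L$. Put
\[
\kappa:=L/\mu,\qquad\Lambda:=L(1+\kappa),\qquad\Delta_0:=\cV(\phi_0)-\inf_\Phi\cV .
\]

\begin{lemma}[Smoothness of the value function]\label{lem:smooth}
Under Assumptions \ref{A:inner} and \ref{A:smooth}, the map $\phi\mapsto\Q^*(\phi)$ is $\kappa$-Lipschitz in $\cW_2$. The function $\cV$ is differentiable on $\Phi$, and its gradient $\nabla\cV(\phi)=\nabla_\phi\cH(\phi,\Q^*(\phi))$ is $\Lambda$-Lipschitz.
\end{lemma}

The \emph{alternating scheme} is Algorithm \ref{alg} with warm starts and $I=1$ throughout. For $\Phi=\R^m$ it is \cite[Algorithm 3]{ZZX}, with the index of $\Q_k$ shifted by one.

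\begin{theorem}[Oracle complexity for smooth losses]\label{thm:smooth}
Let Assumptions \ref{A:inner} and \ref{A:smooth} hold. Run Algorithm \ref{alg} with a constant step size $0<\eta\le1/(2\Lambda)$, and let
\[
r_K:=\min_{1\le k\le K}\dist\big(0,\nabla\cV(\phi_k)+\partial\iota_\Phi(\phi_k)\big).
\]
\begin{itemize}
\item[{\rm(i)}] If $\cG_{\phi_k}(\Q_k)\le\epsilon$ for all $k<K$, then $r_K\le\sqrt{8\Delta_0/(\eta K)}+8L\sqrt{2\epsilon/\mu}$.
\item[{\rm(ii)}] If $\gamma\mu>2$, then JKO inner loops with cold or warm starts and with $\epsilon'$ of order $\varepsilon$ reach $r_K\le\varepsilon$ using $\cO(\varepsilon^{-2})$ gradient calls and $\cO(\varepsilon^{-2}\log(1/\varepsilon))$ JKO steps.
\item[{\rm(iii)}] If $\gamma\mu\ge4$, then the alternating scheme satisfies
\[
r_K\le\frac{\sqrt{8\Delta_0/\eta}+8LD}{\sqrt K}+16\kappa\epsilon'.
\]
With $\epsilon'\le\varepsilon/(32\kappa)$, it reaches $r_K\le\varepsilon$ using $\cO(\varepsilon^{-2})$ gradient calls and JKO steps.
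\end{itemize}
\end{theorem}

\begin{remark}
Parts (i) and (ii) give \cite[Theorem 4.4]{ZZX}. Part (iii), applied to the first $K-1$ iterations with $\Phi=\R^m$, gives \cite[Theorem 4.5]{ZZX}. The step size is $\frac{\lambda-L}{2L(4\lambda-3L)}$ in the former theorem and at most $\frac{\lambda-L}{16L(3\lambda-2L)}$ in the latter. Both are admissible here, since they are smaller than $\frac{\lambda-L}{2L\lambda}\le\frac1{2\Lambda}$.
\end{remark}

\section{Conclusions}\label{sec:conc}

We have derived the complexity theorems of \cite{ZZX} from two bounds on the inner gap and the triangle inequality for $\cW_2$. Convexity along generalized geodesics serves only to establish those bounds, so the analysis applies to any inner problem that satisfies them. The argument does not cover inexact steps with $\gamma\mu\le2$, which are also outside the range of \cite{ZZX}.

\appendix

\section{Definitions and Standard Facts}\label{app:def}

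A function $h$ on a convex set is \emph{$\rho$-weakly convex} if $h+\frac\rho2\|\cdot\|^2$ is convex, and \emph{$\rho$-weakly concave} if $-h$ is $\rho$-weakly convex. In the first case, every Fr\'echet subgradient $\zeta$ at $x$ satisfies
\begin{equation}\label{eq:subgrad}
h(x)\le h(y)+\langle\zeta,x-y\rangle+\frac\rho2\|x-y\|^2\qquad\text{for all }y\text{ in the set}.
\end{equation}

\begin{fact}[Moreau envelope; see {\cite[Lemma 2.2]{DD}}]\label{fact:moreau}
Let $h$ be continuous and $\rho$-weakly convex on a nonempty closed convex set $\Phi$, with $\rho>0$. The $\rho$-strongly convex function $h+\rho\|\cdot-\phi\|^2$ has a unique minimizer $p$ on $\Phi$. Its minimum value is differentiable in $\phi$, with gradient $2\rho(\phi-p)$.
\end{fact}

The Wasserstein distance $\cW_2(\Q,\Q')$ is the infimum of $(\E\|X-X'\|^2)^{1/2}$ over all couplings of $X\sim\Q$ and $X'\sim\Q'$. It is a metric on $\cP_2$.

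\begin{fact}[Brenier's theorem; see {\cite{Bre}} and {\cite[Section 6.2.3]{AGS}}]\label{fact:brenier}
For $\nu\in\cP_2^r$ and $\Q\in\cP_2$, there is a $\nu$-a.e.\ unique map $T_\nu^\Q$ with $(T_\nu^\Q)_\#\nu=\Q$ and $\|T_\nu^\Q-\Id\|_\nu=\cW_2(\nu,\Q)$. If also $\Q\in\cP_2^r$, then $T_\Q^\nu\circ T_\nu^\Q=\Id$ holds $\nu$-a.e.
\end{fact}

Set $\cW_\nu(\Q,\Q'):=\|T_\nu^\Q-T_\nu^{\Q'}\|_\nu$. The two maps define a coupling of $\Q$ and $\Q'$, so $\cW_2\le\cW_\nu$.

\begin{definition}[Convexity along generalized geodesics]
A functional $F:\cP_2\to(-\infty,\infty]$ is $1$-strongly convex along generalized geodesics centered at $\nu\in\cP_2^r$ if, for all $\Q,\Q'\in\cP_2$ and $t\in(0,1)$,
\[
F\big(((1-t)T_\nu^\Q+tT_\nu^{\Q'})_\#\nu\big)\le(1-t)F(\Q)+tF(\Q')-\frac{t(1-t)}2\cW_\nu^2(\Q,\Q').
\]
\end{definition}

\begin{definition}[Strong subgradient]\label{def:subgrad}
Suppose that $F(\Q)<\infty$. A field $g\in L^2(\Q)$ is a strong subgradient of $F$ at $\Q$ if
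\[
F((\Id+v)_\#\Q)\ge F(\Q)+\langle g,v\rangle_\Q+o(\|v\|_\Q)\qquad\text{as }v\to0\text{ in }L^2(\Q).
\]
\end{definition}

\section{Proofs for Section \ref{sec:alg}}\label{app:alg}

\subsection*{Proof of Theorem \ref{thm:outer}}
Weak convexity and Lipschitz bounds pass to averages and suprema. Hence $\cV$, and every $\cH(\cdot,\Q)$ that is not identically $-\infty$, is $\rho$-weakly convex and $L$-Lipschitz on $\Phi$.

Write $M:=\cV_{1/2\rho}$. Let $p$ minimize $\cV+\rho\|\cdot-\phi_k\|^2$ on $\Phi$, and put $u:=\phi_k-p$, so that $\nabla M(\phi_k)=2\rho u$ by Fact \ref{fact:moreau}. Strong convexity of this minimization, the gap bound, and \eqref{eq:subgrad} give, in that order,
\[
\cV(p)+\frac{3\rho}2\|u\|^2\le\cV(\phi_k)\le\cH(\phi_k,\Q_k)+\epsilon\le\cH(p,\Q_k)+\langle\zeta_k,u\rangle+\frac\rho2\|u\|^2+\epsilon .
\]
Since $\cH(p,\Q_k)\le\cV(p)$, we get $\langle\zeta_k,u\rangle\ge\rho\|u\|^2-\epsilon$. Projection onto $\Phi$ does not increase the distance to $p$, so
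\[
M(\phi_{k+1})\le\cV(p)+\rho\|u-\eta_k\zeta_k\|^2\le M(\phi_k)-\frac{\eta_k}2\|\nabla M(\phi_k)\|^2+2\rho\epsilon\eta_k+\rho L^2\eta_k^2 .
\]
Sum over $k<K$, use $M(\phi_K)\ge\inf_\Phi\cV$, and divide by $\frac12\sum_{k<K}\eta_k$. \qed

\section{Proofs for Section \ref{sec:jko}}\label{app:jko}

\subsection*{Proof of Lemma \ref{lem:gap}}
We may assume $\cG_\phi(\Q)<\infty$. Let $T$ and $T^*$ be the optimal maps from $\nu$ to $\Q$ and $\Q^*(\phi)$. Put $w:=\|T^*-T\|_\nu$ and $\Q_t:=(T+t(T^*-T))_\#\nu$. Integrate the weak concavity inequality for $\ell(f_\phi,\cdot)$ between $T(x)$ and $T^*(x)$ against $\nu$, and combine it with the strong convexity of $\lambda\cD(\cdot,\bP)$. As the gap vanishes at $\Q^*(\phi)$, this gives
\begin{equation}\label{eq:curve}
0\le\cG_\phi(\Q_t)\le(1-t)\,\cG_\phi(\Q)-\frac\mu2\,t(1-t)\,w^2,\qquad 0<t<1.
\end{equation}

(i) Divide by $1-t$ and let $t\uparrow1$ to get $\frac\mu2w^2\le\cG_\phi(\Q)$.

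(ii) By Fact \ref{fact:brenier}, the field $v:=T^*\circ T_\Q^\nu-\Id$ satisfies $v\circ T=T^*-T$ $\nu$-a.e. Thus $\Q_t=(\Id+tv)_\#\Q$ and $\|v\|_\Q=w$. Definition \ref{def:subgrad} now gives $\cG_\phi(\Q_t)\ge\cG_\phi(\Q)-t\|g\|_\Q\,w+o(t)$. Compare with \eqref{eq:curve}, divide by $t$, and let $t\downarrow0$:
\[
\cG_\phi(\Q)\le\|g\|_\Q\,w-\frac\mu2w^2\le\frac{\|g\|_\Q^2}{2\mu}.
\]
This is the claimed bound. \qed

\subsection*{Proof of Proposition \ref{prop:jko}}
Consider one step from $\Q$ to $\Q^+$, with $g$ as in \eqref{eq:step}, and recall that $\|\Id-T_{\Q^+}^\Q\|_{\Q^+}=\cW_2(\Q,\Q^+)$. Lemma \ref{lem:gap} and the triangle inequality give
\[
\mu\,\cR_\phi(\Q^+)\le\|g\|_{\Q^+}\le\epsilon'+\frac{\cW_2(\Q,\Q^+)}\gamma\le\epsilon'+\frac{\cW_2(\Q,\Q^*(\phi))+\cR_\phi(\Q^+)}\gamma .
\]
The first inequality shows that $\cR_\phi(\Q^+)$ is finite, so we may rearrange:
\[
\cR_\phi(\Q^+)\le q\,\cW_2(\Q,\Q^*(\phi))+(1-q)\,b.
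\]
This is the case $i=1$. The others follow by induction, since $\cW_2(\Q^i,\Q^*(\phi))\le\cR_\phi(\Q^i)$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}
Both $\cV$ and $\cH(\cdot,\Q)$ are $L$-Lipschitz, and $\|\phi_{k+1}-\phi_k\|\le\eta L$. One outer step therefore raises the gap of any fixed $\Q$ by at most $2L^2\eta\le\mu\sigma^2$. That is,
\begin{equation}\label{eq:drift}
\cR_{\phi_{k+1}}(\Q)^2\le\cR_{\phi_k}(\Q)^2+2\sigma^2 .
\end{equation}
We show by induction that $\cR_{\phi_k}(\Q_k)\le\sigma$ for all $k<K$. By Lemma \ref{lem:gap}(i) and \eqref{eq:drift}, the two possible starting points of the $k$-th inner loop satisfy
\begin{align*}
\cW_2(\bar\Q,\Q^*(\phi_k))&\le D+\cR_{\phi_k}(\Q^*(\phi_0))\le D+\sigma\sqrt{2k}&&(k\ge0),\\
\cW_2(\Q_{k-1},\Q^*(\phi_k))&\le\cR_{\phi_k}(\Q_{k-1})\le\sigma\sqrt3&&(k\ge1),
\end{align*}
where the second line uses the induction hypothesis. Both bounds are at most $D+\sigma\sqrt{2K}$. Our parameters satisfy $q^I(D+\sigma\sqrt{2K})\le\sigma/2$ and $b\le\sigma/2$, so Proposition \ref{prop:jko} completes the induction. If $\gamma\mu\ge5$, then $q\sqrt3\le\sqrt3/4<1/2$, so one step suffices after a warm start.

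Hence $\cG_{\phi_k}(\Q_k)\le\mu\sigma^2/2=\varepsilon^2/(8\rho)$ for all $k<K$, and Theorem \ref{thm:outer} yields
\[
\min_{k<K}\|\nabla\cV_{1/2\rho}(\phi_k)\|^2\le\frac{2\Delta}{K\eta}+2\rho L^2\eta+\frac{\varepsilon^2}2\le\varepsilon^2 .
\]
The algorithm makes $K$ subgradient calls and $KI$ JKO steps, or $I+K-1$ JKO steps in the single-step variant. For $\eta$ of order $\varepsilon^2$, we can take $K=\cO(\varepsilon^{-4})$ and $I=\cO(\log(1/\varepsilon))$. \qed

\section{Proofs for Section \ref{sec:smooth}}\label{app:smooth}

\subsection*{Proof of Lemma \ref{lem:smooth}}
This is the usual stability argument under quadratic growth; Euclidean versions of the lemma appear in \cite{SND,LJJ}. We have $\nabla_\phi\cH(\phi,\Q)=\E_{\xi\sim\Q}[\nabla_\phi\ell(f_\phi,\xi)]$, as the integrand grows at most linearly in $\xi$. Integrating the Lipschitz bound against couplings of $\Q$ and $\Q'$ gives
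\begin{equation}\label{eq:lip}
\|\nabla_\phi\cH(\phi,\Q)-\nabla_\phi\cH(\psi,\Q')\|\le L\|\phi-\psi\|+L\,\cW_2(\Q,\Q').
\end{equation}
Fix $\phi,\psi\in\Phi$ and put $w:=\cW_2(\Q^*(\phi),\Q^*(\psi))$. By \eqref{eq:lip}, the function $h:=\cH(\cdot,\Q^*(\phi))-\cH(\cdot,\Q^*(\psi))$ is $Lw$-Lipschitz on $\Phi$. With Lemma \ref{lem:gap}(i), we obtain
\[
\mu w^2\le\cG_\phi(\Q^*(\psi))+\cG_\psi(\Q^*(\phi))=h(\phi)-h(\psi)\le Lw\|\phi-\psi\|.
\]
So $w\le\kappa\|\phi-\psi\|$. The same display then gives $0\le\cV(\psi)-\cH(\psi,\Q^*(\phi))\le L\kappa\|\phi-\psi\|^2$. Hence $\cV$ is differentiable at $\phi$, relative to $\Phi$, with the same gradient as $\cH(\cdot,\Q^*(\phi))$. By \eqref{eq:lip}, this gradient is Lipschitz with constant $L+L\kappa=\Lambda$. \qed

\subsection*{Proof of Theorem \ref{thm:smooth}}
All three parts follow from one estimate of the standard small-gain type. Put $e_k:=\cW_2(\Q_k,\Q^*(\phi_k))$ and $s_k:=\|\phi_{k+1}-\phi_k\|$. Suppose that, for some $A,\beta\ge0$,
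\begin{equation}\label{eq:track}
e_0\le A+\beta,\qquad e_k\le\tfrac13(e_{k-1}+\kappa s_{k-1})+\beta\quad(1\le k<K).
\end{equation}
Let $E$ and $S$ be the Euclidean norms of $(e_k)_{k<K}$ and $(s_k)_{k<K}$. The triangle inequality in $\R^K$ gives $E\le\frac13(E+\kappa S)+A+\beta\sqrt K$. Since $L\kappa\le\Lambda\le1/(2\eta)$, it follows that
\begin{equation}\label{eq:E}
LE\le\frac S{4\eta}+c,\qquad\text{where }c:=\frac{3L}2\big(A+\beta\sqrt K\big).
\end{equation}

The projection step says that $n_k:=(\phi_k-\phi_{k+1})/\eta-\zeta_k$ lies in $\partial\iota_\Phi(\phi_{k+1})$. In particular, $\langle\zeta_k,\phi_{k+1}-\phi_k\rangle\le-s_k^2/\eta$. Also $\|\zeta_k-\nabla\cV(\phi_k)\|\le Le_k$ by \eqref{eq:lip}. Lemma \ref{lem:smooth} therefore gives
\[
\cV(\phi_{k+1})-\cV(\phi_k)\le-\frac{s_k^2}\eta+Le_ks_k+\frac\Lambda2s_k^2\le-\frac{3s_k^2}{4\eta}+Le_ks_k .
\]
Summing and using Cauchy--Schwarz, we get $\frac3{4\eta}S^2\le\Delta_0+LES$. By \eqref{eq:E}, $S^2\le2\eta\Delta_0+2\eta cS$, and so
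\begin{equation}\label{eq:S}
S\le\sqrt{2\eta\Delta_0}+2\eta c .
\end{equation}
Finally, $r_K\le\|\nabla\cV(\phi_{k+1})+n_k\|\le(\Lambda+1/\eta)s_k+Le_k$ for each $k<K$. Taking Euclidean norms over $k$ and using \eqref{eq:E} gives $\sqrt K\,r_K\le2S/\eta+c$. With \eqref{eq:S}, we conclude that
\begin{equation}\label{eq:r}
r_K\le\frac{\sqrt{8\Delta_0/\eta}+5c}{\sqrt K}\le\frac{\sqrt{8\Delta_0/\eta}+8LA}{\sqrt K}+8L\beta .
\end{equation}

(i) Lemma \ref{lem:gap}(i) gives \eqref{eq:track} with $A=0$ and $\beta=\sqrt{2\epsilon/\mu}$. Apply \eqref{eq:r}.

(ii) Take $\beta:=\varepsilon/(16L)$, $K:=1+\lfloor32\Delta_0/(\eta\varepsilon^2)\rfloor$, and $\epsilon'\le(\mu-2/\gamma)\beta/2$, so that $b\le\beta/2$. By \eqref{eq:r} with $A=0$, it suffices to keep $e_k\le\beta$ for all $k<K$. Suppose this holds before iteration $k$. Then \eqref{eq:S}, applied to those iterations, gives
\[
\sum_{j<k}s_j\le B:=\sqrt K\big(\sqrt{2\eta\Delta_0}+3\eta L\beta\sqrt K\big)=\cO(1/\varepsilon).
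\]
By Lemma \ref{lem:smooth}, either starting point of the $k$-th inner loop is within $D+\beta+\kappa B$ of $\Q^*(\phi_k)$. Choose $I=\cO(\log(1/\varepsilon))$, independent of $k$, with $q^I(D+\beta+\kappa B)\le\beta/2$. Proposition \ref{prop:jko} then gives $e_k\le\cR_{\phi_k}(\Q_k)\le\beta$.

(iii) Here $q\le1/3$ and $b\le2\epsilon'/\mu$. Lemma \ref{lem:smooth} gives $\cW_2(\Q_{k-1},\Q^*(\phi_k))\le e_{k-1}+\kappa s_{k-1}$. Hence Proposition \ref{prop:jko} with $i=1$ yields \eqref{eq:track} with $A=D$ and $\beta=2\epsilon'/\mu$, and \eqref{eq:r} is the claimed bound. \qed

\end{document}
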